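# A Short Proof of Cubic Convergence for the Sha–Tan Iteration with a Parameter Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sha and Tan showed that a Newton-type iteration, built from a second-order iteration function $\phi$ and a parameter function $\tau$, converges locally with order at least three to a simple root of a $C^3$ function. We derive this from the trapezoidal rule and the identity $(a+d)(a-d)=a^2-d^2$. The proof differentiates neither the iteration function nor $\phi$ nor $\tau$. Near the root $x^*$ it needs only that $\phi(x)-x^*=O((x-x^*)^2)$ and that $\tau$ is bounded. For twice differentiable $\phi$ and continuous $\tau$ we also obtain the error constant.

**Keywords:** Nonlinear equations, Newton-type method, cubic convergence, trapezoidal rule.

## 1 Introduction

Let $x^*$ be a root of the real equation
$$f(x)=0. \tag{1}$$
To compute it, Sha and Tan [1] proposed the iteration
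$$x^{(k+1)}=g(x^{(k)}),\qquad g(x)=x-\frac{\big(\frac32f'(x)-\frac12f'(\phi(x))\big)f(x)}{\tau(x)f(x)^2+f'(x)^2}, \tag{2}$$
where $\phi$ is an auxiliary iteration function and $\tau>0$. Their main result [1, Theorem 2] is that (2) converges locally with order at least three when $x^*$ is simple, $f$ is $C^3$ near $x^*$, $\phi$ and $\tau$ are twice differentiable, $\phi(x^*)=x^*$ and $\phi'(x^*)=0$. (The last condition is misprinted as $\phi(x^*)=0$ in their statement and appears correctly in their proof.) They differentiate $g$ twice and apply the derivative criterion for the order of a fixed-point iteration.

When $\tau=0$ and $\phi$ is Newton's map, (2) is Chebyshev's method with $f''$ replaced by a difference quotient of $f'$. Removing $f''$ from that method is an old idea [2, 3], and as I recall it, C. Chun constructed such methods from an arbitrary second-order $\phi$ in 2007–2008. Their order is commonly found by expanding every term about the root and dividing the series, as in [4, 5]. Another route is comparison with Chebyshev's method. A simple treatment of this kind for one-point methods, using the Taylor expansion of $f^{-1}$, is given in [6]; applying it to (2) would require a further step to eliminate $f'(\phi(x))$.

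The proof below needs no order criterion, division of series or comparison method. It rests on one observation: at a simple root, the two factors in the numerator of (2) are $a+d$ and, up to a third-order error, $(a-d)(x-x^*)$. The second form comes from the trapezoidal rule. The use of that rule for Newton-type methods is due to earlier authors, notably Weerakoon and Fernando [4]; see also [7]. They use it to construct iterations, and we use it to factor the numerator of a given one.

Section 2 gives the proof, followed by the multiple-root case and the error constant. Section 3 contains examples.

## 2 The main results

Throughout, $e=x-x^*$, and all limits and order symbols refer to $x\to x^*$. We begin with the classical trapezoidal rule, applied to $f'$.

**Lemma 1** *If $f$ is $C^3$ near a root $x^*$, then for $x$ near $x^*$ there is a $\xi$ between $x^*$ and $x$ with*
$$f(x)=\frac{f'(x)+f'(x^*)}{2}\,e-\frac{f'''(\xi)}{12}\,e^3 .$$

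**Proof.** Two integrations by parts give
$$\int_{x^*}^{x}(t-x^*)(x-t)f'''(t)\,dt=\big(f'(x)+f'(x^*)\big)e-2f(x).$$
The weight $(t-x^*)(x-t)$ has constant sign and integral $e^3/6$, so the left side equals $f'''(\xi)e^3/6$. ∎

The next theorem contains [1, Theorem 2], because the hypotheses there make $\tau$ locally bounded and give $\phi(x)-x^*=O(e^2)$ by Taylor's formula.

**Theorem 2** *Let $f$ be $C^3$ near a simple root $x^*$. Suppose that $\phi(x)-x^*=O(e^2)$ and that $\tau$ is bounded near $x^*$. Then there are $r,M>0$ such that, whenever $|x^{(0)}-x^*|\le r$, the sequence (2) is well defined, converges to $x^*$, and satisfies*
$$|x^{(k+1)}-x^*|\le M\,|x^{(k)}-x^*|^3,\qquad k=0,1,2,\dots$$

**Proof.** Put
$$a=f'(x),\qquad d=\tfrac12\big(f'(x)-f'(\phi(x))\big),$$
so that the numerator in (2) is $(a+d)f(x)$. Since $f'$ is Lipschitz near $x^*$, we have $d=O(e)$ and $f'(\phi(x))=f'(x^*)+O(e^2)$. Lemma 1 therefore reads
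$$f(x)=(a-d)\,e+O(e^3).$$
As $d^2$ and $\tau(x)f(x)^2$ are $O(e^2)$, and $a\to f'(x^*)\ne0$,
$$g(x)-x^*=e-\frac{(a^2-d^2)\,e+O(e^3)}{a^2+\tau(x)f(x)^2}=e-e\,\frac{a^2+O(e^2)}{a^2+O(e^2)}=O(e^3).$$
Thus $g$ is defined and $|g(x)-x^*|\le M|e|^3$ on some interval $|e|\le r$. Shrink $r$ so that $Mr^2\le\frac12$. Then each step stays in the interval and at least halves the error. ∎

This completes the proof of the main theorem. For completeness we also recover the multiple-root result [1, Theorem 3]. There the iteration of $\phi$ is assumed to converge linearly, which forces $|\phi'(x^*)|\le1$. At a multiple root the quotient in (2) is $0/0$, and we set $g(x^*)=x^*$.

**Theorem 3** *Let $f$ be $C^m$ near a root $x^*$ of multiplicity $m\ge2$, and let $\tau$ be bounded near $x^*$. Suppose that $\phi(x^*)=x^*$ and that $\lambda=\phi'(x^*)$ exists, with $|\lambda|\le1$. Then*
$$\lim_{x\to x^*}\frac{g(x)-x^*}{e}=K:=1-\frac{3-\lambda^{m-1}}{2m},$$
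*and (2) converges locally to $x^*$ at least linearly.*

**Proof.** With $c=f^{(m)}(x^*)/m!\neq0$, Taylor's formula gives $f(x)=(c+o(1))e^m$ and $a=f'(x)=(mc+o(1))e^{m-1}$. Hence $a\ne0$ for small $e\ne0$, and
$$\frac{f(x)}{ae}\to\frac1m,\qquad \frac{f(x)}{a}\to0,\qquad \frac{f'(\phi(x))}{a}\to\lambda^{m-1}.$$
Dividing the numerator and denominator in (2) by $a^2$ gives the limit $K$. Since $|\lambda|\le1$, we have $0\le K\le1-1/m$. So for any $q\in(K,1)$, the bound $|g(x)-x^*|\le q|e|$ holds near $x^*$. ∎

Keeping the remainder in the proof of Theorem 2 gives the error constant at a simple root.

**Corollary 4** *In Theorem 2, suppose also that $\phi$ is twice differentiable at $x^*$ and that $\tau$ is continuous at $x^*$. Then*
$$\lim_{x\to x^*}\frac{g(x)-x^*}{e^3}=C:=\tau+\Big(\frac{f''}{2f'}\Big)^2+\frac{f'''+3f''\phi''}{12f'},$$
*with all functions evaluated at $x^*$. In particular, the order is exactly three if and only if $C\ne0$.*

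**Proof.** For $e\neq0$ define $\rho$ by $f(x)=(a-d+\rho)e$. Substitution in (2) gives the exact identity
$$g(x)-x^*=e\,\frac{\tau(x)f(x)^2+d^2-(a+d)\rho}{\tau(x)f(x)^2+a^2}. \tag{3}$$
By Lemma 1, $\rho=\frac12\big(f'(x^*)-f'(\phi(x))\big)-\frac1{12}f'''(\xi)e^2$. Since $(\phi(x)-x^*)/e^2\to\frac12\phi''(x^*)$, we get
$$\frac{f(x)}{e}\to f'(x^*),\qquad \frac de\to\frac{f''(x^*)}2,\qquad \frac{\rho}{e^2}\to-\frac{f''(x^*)\phi''(x^*)}4-\frac{f'''(x^*)}{12}.$$
Divide (3) by $e^3$ and pass to the limit. ∎

## 3 Numerical results

The values below are evaluations of the formulas of Section 2, not machine experiments.

Let $\phi=x-f/f'$ be Newton's map. At a simple root $\phi''=f''/f'$, and at a root of multiplicity $m$ we have $\lambda=1-1/m$. The respective constants are
$$C=\tau+\frac12\Big(\frac{f''}{f'}\Big)^2+\frac{f'''}{12f'},\qquad K=1-\frac3{2m}+\frac1{2m}\Big(\frac{m-1}m\Big)^{m-1}.$$
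The exponent $m-1$ is missing from [1, Corollary 4]. With $\tau(x)=\cosh x$, as in [1], three of the test functions used there give the following values.

| $f(x)$ | $x^*$ | Order | Constant |
|---|---|---|---|
| $(x-1)^3-1$ | $2$ | 3 | $C=\cosh2+13/6$ |
| $(x-1)^6-1$ | $2$ | 3 | $C=\cosh2+85/6$ |
| $(x-2)^3(x+2)^4$ | $2$ | 1 | $K=31/54$ |
| $(x-2)^3(x+2)^4$ | $-2$ | 1 | $K=347/512$ |

Two further examples, both with $x^*=0$ and $\tau\equiv1$, show how the conclusions should be read.

1. For $f(x)=x-2x^3$ and $\phi(x)=x^2$ we have $C=0$ and
$$g(x)=\frac{11x^5+10x^7}{1-11x^2+32x^4+4x^6}.$$
So "cubic" in [1, Theorem 2] has to mean "of order at least three".

2. For $f(x)=x^2+x^3$ and $\phi(x)=x/2$ we have $g(x)=\frac38x+\frac7{32}x^2+O(x^3)$. This agrees with Theorem 3. It also shows that the remainder $O(e^3)$ written in the proof of [1, Theorem 3] does not hold in general, although the linear convergence stated there is unaffected.
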